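\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\EE{{\mathbb E}}
\def\W{{\mathcal W}}
\def\L{{\mathcal L}}
\def\T{{\mathcal T}}
\def\eps{\varepsilon}
\def\div{\mathop{\rm div}\nolimits}
\def\cof{\mathop{\rm cof}\nolimits}
\def\osc{\mathop{\rm osc}\nolimits}
\def\xn{{\bf X}_0(\Omega)}
\def\xs{{\bf X}_0^\sharp(\Omega)}

\title[Cotype of the planar Monge-Kantorovich norm]{The Monge-Kantorovich norm in the plane has finite cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the space $\xn$ of balanced first order distributions on a planar convex set, endowed with the Kantorovich norm, has cotype $q$ for every $q>4$. In particular the Wasserstein distance $\W^1$ in the plane is not universal for finite metric spaces. This answers a question raised by Bourgain in 1986. The same estimate holds for all conformal transport costs and all planar networks. The proof treats an average of transport densities as a conductivity and smooths it by a parabolic Monge-Amp\`ere equation.
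\end{abstract}
\maketitle

\section{Introduction}
When the cost of moving mass is the distance, the optimal cost depends only on the difference between source and target, and it is a norm. Questions on the geometry of mass transportation then become questions on a Banach space. Let $\Omega\subset\R^d$ be compact and convex, with nonempty interior. Bouchitt\'e, Buttazzo and De Pascale \cite{BBD} developed the transport problem in the space
$$\xn=\{-\div\phi\ :\ \phi\ \mbox{a vector measure on }\Omega\},$$
which is the dual of $C^1(\Omega)$ modulo constants. Its norm is
\begin{equation}\label{kr}
\W^1(f)=\sup_{|\nabla u|\le1}\langle f,u\rangle=\min\Big\{\int|\phi|\ :\ -\div\phi=f\Big\},
\end{equation}
where $u$ is smooth. For an optimal $\phi$, the measure $|\phi|$ is the transport density. The closure $\xs$ of the balanced measures, described in \cite{BCJ}, is also known as the Lipschitz-free space over $\Omega$. One of the geometric results of \cite{BBD} is the existence of a projector from $\xn$ onto $\xs$. Here we study the finite dimensional subspaces of these two spaces when $d=2$.

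\begin{definition}
A normed space has cotype $q<\infty$ if there is a constant $C$ such that every finite family $f_1,\dots,f_n$ satisfies
$$\Big(\sum_i\|f_i\|^q\Big)^{1/q}\le C\,\EE\Big\|\sum_i\eps_if_i\Big\|,$$
where $\EE$ is the average over $\eps\in\{-1,1\}^n$.
\end{definition}

By the Maurey-Pisier theorem, a space without finite cotype contains almost isometric copies of all the spaces $\ell_\infty^n$, and hence of all finite metric spaces. Such a space is called universal. Bourgain \cite{B2} asked whether the planar space has finite cotype. This is equivalent to asking whether the probabilities on $\R^2$, with the distance $\W^1$, fail to be universal; see \cite{ANN} for a discussion. The closest earlier results are the following.

\medskip
$\bullet$ For $d=1$ the space $\xs$ is isometric to $L^1$ and has cotype $2$. At the other extreme, transport on Hamming cubes of growing dimension is universal \cite{B2}. Further necessary conditions for finite cotype are given in \cite{GG}.

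\medskip
$\bullet$ For $d=2$ the question cannot be reduced to $L^1$. Indeed $\xs$ does not embed into $L^1$, by the work of Kislyakov \cite{Ki} and of Naor and Schechtman \cite{NS}.

\medskip
$\bullet$ The space $\xs$ is the quotient of $L^1(\Omega;\R^d)$ by the divergence free fields. The analogous quotient $L^1/H^1_0$ of complex analysis has cotype $2$ \cite{B1}. Some qualitative properties of $L^1/H^1_0$ are known to hold for the transport space over $\R^d$: it is complemented in its bidual \cite{CKK} and has the Dunford-Pettis property \cite{Ma}. These properties do not restrict finite dimensional subspaces.

\medskip
$\bullet$ For $p>1$, the power $1/p$ of any finite metric embeds almost isometrically into the $p$-Wasserstein space over $\R^3$ \cite{ANN}.

\medskip
We answer Bourgain's question affirmatively. For $d=2$ and all $f_1,\dots,f_n\in\xn$ we prove that
\begin{equation}\label{intro}
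\sum_{i=1}^n\W^1(f_i)\le C\,n^{3/4}\log^2(n+1)\ \EE\,\W^1\Big(\sum_{i=1}^n\eps_if_i\Big),
\end{equation}
with an absolute constant $C$ (see Theorems \ref{main} and \ref{appl}). This gives cotype $q$ for every $q>4$. The estimate also holds on every planar network, whatever the lengths of its edges.

\begin{example}
On a cycle with four edges of unit length, a balanced measure with masses $a_1,\dots,a_4$ has norm
$$\max\{|a_1-a_3|,\ |a_2-a_4|,\ |a_1+a_3|\}.$$
This planar network therefore produces $\ell_\infty^3$. Every $\ell_\infty^n$ embeds isometrically into the transport space of some finite metric space \cite{Ha}. By (\ref{intro}), for large $n$ no planar network can do this, even with distortion $n^{1/5}$.
\end{example}

To prove (\ref{intro}) we average the transport densities of suitable signed sums $\sum\eps_if_i$ and regard the result as a conductivity $\sigma$. We must then convert potentials for the $f_i$ into potentials for the signed sums, with energy bounds independent of $\sigma$. The difficulty is that no ellipticity or doubling bound is available for $\sigma$. In the plane, however, $\sigma$ is encoded by a convex function, and a Monge-Amp\`ere flow smooths this function with universal, affine invariant bounds.

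Section 2 collects the classical tools, including this flow. Section 3 contains the new estimates and constructs the potentials. Section 4 proves (\ref{intro}) and its consequences. Throughout, $C$ denotes absolute constants and $\TT=\R^2/\Z^2$.

\section{Preliminary results of Functional Analysis and PDE}

\subsection{Representations with small coefficients}
We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. A linear map $Q:\R^N\to\R^n$ is called \emph{admissible} if every $y\in\R^n$ equals $Qz$ for some $z$ with $|z|_\infty\le4|y|$. The next lemma is a standard fact of the type discovered by Kashin \cite{Ka}.

\begin{lemma}\label{signs}
Let $N=2^{12}n$ and let $\eps^1,\dots,\eps^N$ be independent and uniform in $\{-1,1\}^n$. Then $Qz=\frac1N\sum_kz_k\eps^k$ is admissible with probability at least $3/4$.
\end{lemma}

\begin{proof}
The support function of $Q([-1,1]^N)$ is $p(y)=\frac1N\sum_k|\eps^k\cdot y|$. Khintchine's inequality gives $\EE p(y)\ge|y|/2$. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} give
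$$\EE\sup_{|y|=1}|p(y)-\EE p(y)|\le4\sqrt{n/N}=1/16.$$
Hence, with probability at least $3/4$, we have $p(y)\ge|y|/4$ for all $y$.
\end{proof}

\subsection{The convex potential of a conductivity}
By a \emph{potential} we mean a smooth function $A$ on $\R^2$, with $D^2A>0$, which is the sum of a quadratic form and a $\Z^2$-periodic function. The following lemma is known. See \cite{AN} for harmonic coordinates in much greater generality, and \cite{DDO} for the convex potential.

\begin{lemma}\label{coord}
Let $\sigma>0$ be smooth on $\TT$. There are an orientation preserving diffeomorphism $X$ of $\TT$ and a potential $A_0$ such that, with $g_0=\cof D^2A_0$,
$$\sigma\,|\nabla(u\circ X)|^2=\big(g_0(\nabla u,\nabla u)\circ X\big)\det DX\qquad\mbox{for all smooth }u.$$
\end{lemma}

\begin{proof}
Solve $\div(\sigma\nabla X_i)=0$ with $X_i-x_i$ periodic. For $c\ne0$, the zeros of the periodic field $\nabla(c\cdot X)$ are isolated and have negative index \cite{HW}. By the Poincar\'e-Hopf theorem on $\TT$ there are none. Thus $X$ induces a local diffeomorphism of $\TT$ homotopic to the identity, which must be an orientation preserving diffeomorphism.

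Set $g_0=(\sigma\,DX\,DX^T/\det DX)\circ X^{-1}$. The equations for the $X_i$ become $\div g_0=0$. The positive symmetric matrix $\cof g_0$ therefore has curl free rows, and it is the Hessian of a potential.
\end{proof}

\subsection{Smoothing of the potential}
We let $A_0$ evolve by
\begin{equation}\label{flow}
\partial_tA=\log\det D^2A,\qquad A(\cdot,0)=A_0.
\end{equation}
This is the K\"ahler-Ricci flow on a complex torus, for data independent of the imaginary parts of the coordinates. By Cao's theorem \cite{Cao} it has a smooth solution for all $t\ge0$, and each $A(\cdot,t)$ is a potential. We denote time derivatives by a dot and put
$$h=D^2A,\qquad\nu=\det h,\qquad b=\log\nu,\qquad g=\cof h=\nu h^{-1}.$$
Thus $\dot h=D^2b$ and $\div g=0$. We write $h^{ij}$ for the entries of $h^{-1}$, and $|\cdot|_h$ for the Euclidean norm of a tensor in an $h$-orthonormal frame. All derivatives are ordinary partial derivatives.

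The first bound below is the parabolic form of Calabi's estimate \cite{Cal}; see also \cite{HuW}. We include the proof because it is essential that $C$ does not depend on $A_0$.

\begin{prop}\label{calabi}
For all $t>0$,
\begin{equation}\label{bounds}
|D^3A|_h+|\nabla b|_h\le Ct^{-1/2},\qquad|\dot h|_h+|\dot b|\le Ct^{-1}.
\end{equation}
Moreover $h$ and $h^{-1}$ are bounded on $\TT\times[0,\infty)$ by a constant depending on $A_0$.
\end{prop}

\begin{proof}
Let $\Box=\partial_t-h^{ij}\partial_{ij}$ and $S=|D^3A|_h^2$. We compute at a point where $h=I$, which is achieved by a linear change of variables. Subscripts of $A$ denote derivatives and repeated indices are summed. With $B_{ij}=A_{ipq}A_{jpq}$, differentiation of (\ref{flow}) gives $\Box A_{ij}=\Box h^{ij}=-B_{ij}$ and
$$\Box A_{ijk}=2A_{ipq}A_{jqr}A_{krp}-A_{ijpq}A_{kpq}-A_{jkpq}A_{ipq}-A_{ikpq}A_{jpq}.$$
Put $Z_{ijkl}=A_{ijp}A_{klp}$, so that $|Z|=|B|$. The product rule yields
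\begin{align*}
\Box S&=-2|D^4A|^2+6A_{ijkl}Z_{ijkl}-3|B|^2-2Z_{ijkl}Z_{ikjl}\\
&=-2\sum\big(A_{ijkl}-\tfrac12(Z_{ijkl}+Z_{ikjl}+Z_{iljk})\big)^2-\tfrac32|B|^2+Z_{ijkl}Z_{ikjl}.
\end{align*}
Since $B$ has trace $S$, we obtain $\Box S\le-|B|^2/2\le-S^2/4$. The maximum principle gives $S\le4/t$, and the first bound follows. We also have $\Box b=0$ and $\Box\big(h(c,c)\big)\le0$ for each fixed vector $c$. This proves the last assertion.

For the second bound we work on $\R^2$. Up to adding a linear function of $t$ to $A$, the equation is invariant under affine changes of $x$ and under parabolic scaling. It therefore suffices to bound $D^4A(0,1)$ when $h(0,1)=I$ and $\nabla A(0,1)=0$.

Suppose that $I/2\le h(0,t)\le2I$ on an interval $[t_1,1]\subset[1/2,1]$. Integrating $S\le8$ along segments, we find an absolute $r>0$ such that $h$, $h^{-1}$, $D^3A$ and $\partial_t\nabla A=\nabla b$ are bounded by $C$ on $B_r\times[t_1,1]$. Interpolation then gives
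$$|h(x,t)-h(x,t')|\le C|t-t'|^{1/2}\qquad\mbox{on }B_{r/2}.$$
By continuity we may thus take for $1-t_1$ an absolute positive constant. On this cylinder the equations $\Box\,\partial_kA=0$ are uniformly parabolic with H\"older coefficients. Two applications of the interior Schauder estimates bound $D^4A(0,1)$.
\end{proof}

\section{The Lifting Problem}
Let $Q$ be admissible and let $U:\TT\to\R^n$. We look for $V:\TT\to\R^N$ such that $QV$ approximates $U$ and $\int\sigma\max_k|\nabla V_k|^2$ is small. We will decompose $U$ by a heat equation along the flow (\ref{flow}), lift the pieces, and add them by a backward heat equation. Unless otherwise stated, $\int$ is taken over $\TT$ and $\iint$ over $\TT\times[0,T]$.

\subsection{Energy estimates}
At each time the operator
$$\L u=-h^{ij}\partial_{ij}u=-\nu^{-1}\div(g\nabla u)$$
is nonnegative and self-adjoint on $L^2(\nu)$. We set $[u]_k=\|\L^{k/2}u\|_{L^2(\nu)}$. Thus $[u]_1^2=\int g(\nabla u,\nabla u)$. For vector valued functions, quadratic expressions are summed over the components.

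In two dimensions $\nu\big((\L u)^2-|D^2u|_h^2\big)=2\det D^2u$, which has zero integral. This gives the identity
\begin{equation}\label{bochner}
\int\nu\,|D^2u|_h^2=[u]_2^2 .
\end{equation}
Second order estimates of this classical kind were combined with harmonic coordinates in \cite{OZ}.

For periodic functions we also consider
$$\T(u,v,v')=\int(\cof D^2u)(\nabla v,\nabla v')=-\int v\,\cof D^2u:D^2v'.$$
The two expressions show that $\T$ is symmetric in its three arguments. In an $h$-orthonormal frame one sees that $|(\cof D^2u)(p,p')|\le\nu|D^2u|_h|p|_h|p'|_h$ and $2|\det D^2u|\le\nu|D^2u|_h^2$. Hence (\ref{bounds}) and (\ref{bochner}) give
\begin{equation}\label{tri}
|\T(b,u,v)|\le Ct^{-1/2}[u]_2[v]_1,\qquad|\T(\dot b,u,u)|\le Ct^{-1}[u]_2^2 .
\end{equation}

Let $u$ be independent of time. Then $\frac d{dt}[u]_1^2=\T(b,u,u)$, and
\begin{equation}\label{crude}
[\dot\L u]_0\le Ct^{-1}[u]_2,\qquad\Big|\frac d{dt}[u]_k^2\Big|\le Ct^{-1}[u]_k^2\quad(k=1,2).
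\end{equation}
We need a second bound for $k=2$. From $[u]_2^2=\int(g:D^2u)^2/\nu$ and $\dot\nu=\div(g\nabla b)$ we get
$$\frac d{dt}[u]_2^2=2\T(b,u,\L u)+2\int\L u\ g(\nabla b,\nabla\L u).$$
Therefore, with an absolute constant $C_1\ge1$,
\begin{equation}\label{fine}
\Big|\frac d{dt}[u]_2^2\Big|\le C_1t^{-1/2}[u]_2[u]_3 .
\end{equation}
We fix $M=C_1^2$.

\begin{lemma}\label{forward}
There is an absolute constant $\Lambda_0\ge M$ with the following property. Let $\Lambda\ge\Lambda_0$, let $U$ be a smooth solution of $\dot U=-\Lambda\L U$ on $\TT\times[0,\infty)$, and let $\mathcal E$ be the value of $[U]_1^2$ at $t=0$. Then
$$\int_0^\infty\big([U]_2^2+\Lambda^2t^2[U]_4^2\big)\,dt\le\frac{C\mathcal E}\Lambda,$$
and $\osc U(\cdot,t)\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Let $J=\int_0^T[U]_2^2\,dt$. By (\ref{crude}) we have $\frac d{dt}(t[U]_2^2)\le C[U]_2^2-2\Lambda t[U]_3^2$, so that
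\begin{equation}\label{h2}
T[U(T)]_2^2+2\Lambda\int_0^Tt[U]_3^2\,dt\le CJ.
\end{equation}
Put $\tau(t)=\T(b,U,U)$. Then
\begin{equation}\label{corrected}
\frac d{dt}\big([U]_1^2-t\tau\big)=-2\Lambda[U]_2^2-t\dot\tau .
\end{equation}
Since $\dot\tau=\T(\dot b,U,U)+2\T(b,U,\dot U)$, estimates (\ref{tri}) and (\ref{h2}) give
$$\int_0^Tt|\dot\tau|\,dt\le CJ+C\Lambda\int_0^Tt^{1/2}[U]_2[U]_3\,dt\le C\sqrt\Lambda\,J.$$
They also give $T|\tau(T)|\le[U(T)]_1^2+CJ$. Integrating (\ref{corrected}) we find $2\Lambda J\le\mathcal E+C\sqrt\Lambda\,J$. Hence $J\le\mathcal E/\Lambda$ if $\Lambda_0$ is large enough.

Next we differentiate $[U]_3^2=[\L U]_1^2$ and use (\ref{crude}):
$$\frac d{dt}\big(t^2[U]_3^2\big)\le Ct[U]_3^2+Ct[U]_4[U]_2-2\Lambda t^2[U]_4^2 .$$
With (\ref{h2}) and Young's inequality this yields $\Lambda\int_0^Tt^2[U]_4^2\,dt\le CJ/\Lambda$. Letting $T\to\infty$ proves the estimate.

The oscillation of each component of $U$ is nonincreasing, by the maximum principle. By (\ref{bochner}), the Sobolev inequality and the last assertion of Proposition \ref{calabi}, it is at most $C(A_0)[U]_2$. So it tends to zero.
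\end{proof}

\begin{lemma}\label{backward}
If $V$ is smooth, $-\dot V+M\L V=\xi$ on $\TT\times[0,T]$ and $V(\cdot,T)=0$, then
$$\int_0^T\big([V]_2^2+t[V]_3^2\big)\,dt\le8\int_0^Tt^2[\xi]_2^2\,dt .$$
\end{lemma}

\begin{proof}
By (\ref{fine}),
\begin{align*}
\frac d{dt}\big(t[V]_2^2\big)&\ge[V]_2^2+2Mt[V]_3^2-C_1t^{1/2}[V]_2[V]_3-2t[V]_2[\xi]_2\\
&\ge\tfrac12[V]_2^2+Mt[V]_3^2-4t^2[\xi]_2^2 .
\end{align*}
The left hand side has zero integral on $[0,T]$.
\end{proof}

\subsection{A trace inequality}
We now leave the Euclidean norm on $\R^N$. Fix $p\ge2$, let $\|\cdot\|$ be the norm of $\ell_p^N$, let $\|\cdot\|_*$ be its dual, and set $\Phi(z)=\|z\|^2$. We use the elementary bounds
\begin{equation}\label{smooth}
\|\Phi'(z)\|_*=2\|z\|,\qquad\|\Phi'(z)-\Phi'(z')\|_*\le2p\|z-z'\|.
\end{equation}
The argument is modelled on the martingale inequality in uniformly smooth spaces \cite{Pi}. That inequality involves a scalar measure, whereas $g$ is a matrix. We therefore write $g$ as a sum of two squares and treat them in turn. Put
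$$\mu=h_{11},\qquad s=\frac{h_{12}}{h_{11}},\qquad\lambda=\frac\nu\mu,\qquad Y=\partial_2-s\,\partial_1,$$
and let $m=\log\mu$, $l=\log\lambda$. Then $b=m+l$ and
\begin{equation}\label{squares}
g(\nabla u,\nabla u)=\lambda(\partial_1u)^2+\mu(Yu)^2 .
\end{equation}
The definition of $Y$ gives
\begin{equation}\label{rules}
Y\partial_1u=\partial_1Yu+\partial_1s\,\partial_1u,\qquad\int Yu=\int u\,\partial_1s .
\end{equation}
The relations $\partial_2h_{11}=\partial_1h_{12}$ and $\partial_1h_{22}=\partial_2h_{12}$ become
\begin{equation}\label{codazzi}
Ym=\partial_1s,\qquad\partial_1l=\frac\mu\lambda\,Ys,
\end{equation}
and $\dot h=D^2b$ becomes
\begin{equation}\label{evol}
\dot\mu=\partial_1^2b,\qquad\mu\dot s=Y\partial_1b,\qquad\dot\lambda=Y(Yb)+Ys\,\partial_1b .
\end{equation}

On space-time we use the frame
$$e_0=\sqrt t\,\partial_t,\qquad e_1=\mu^{-1/2}\partial_1,\qquad e_2=\lambda^{-1/2}Y,$$
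in which $e_1,e_2$ are $h$-orthonormal. The symbol $d$ is the space-time differential, and forms are measured in this frame. For an $\R^N$-valued $1$-form we write $\|\alpha\|^2=\sum_{i=0}^2\|\alpha(e_i)\|^2$.

The entries of the matrix $e_ih$ in the frame $(e_1,e_2)$ are $e_im$, $e_il$ and $\sqrt{\mu/\lambda}\,e_is$. Thus (\ref{bounds}) gives
\begin{equation}\label{frame}
|dm|+|dl|+\sqrt{\mu/\lambda}\,|ds|\le Ct^{-1/2}.
\end{equation}
Finally we set
$$\gamma=\mu\,h^{-1}(\nabla s,\nabla s)=(\partial_1s)^2+\frac\mu\lambda(Ys)^2 .$$
By (\ref{codazzi}) and (\ref{frame}),
\begin{equation}\label{gamma}
|Ym|\le\sqrt\gamma,\qquad|\partial_1l|\le\sqrt{\mu\gamma/\lambda},\qquad t\gamma\le C\lambda .
\end{equation}

\begin{prop}\label{trace}
Let $V:\TT\times[0,T]\to\R^N$ be smooth with $V(\cdot,T)=0$, and let
$$E=\iint\nu\Big(\|\dot V\|^2+t\sum_{j=1}^2\|e_j\dot V\|^2+\sum_{i,j=1}^2\|D^2V(e_i,e_j)\|^2\Big).$$
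Then, at time $t=0$,
$$\int\max_kg(\nabla V_k,\nabla V_k)\le Cp^2E .$$
\end{prop}

\begin{proof}
Put $\beta=\partial_1V$, $G=YV$, $\rho=\Phi(\beta)$ and
$$\omega=d(\partial_2V)-s\,d(\partial_1V)=dG+\beta\,ds .$$
Then $|d\rho|\le2\sqrt\rho\,\|d\beta\|$ and
$$E=\iint\nu\|\dot V\|^2+\lambda\|d\beta\|^2+\mu\|\omega\|^2 .$$
We also introduce
$$K=\iint\rho\gamma,\qquad K'=\iint t\mu\rho\,\dot s^2,\qquad\mbox{so that}\quad K+K'=\iint\mu\rho\,|ds|^2 .$$
The functions $\Phi'(\beta)$ and $\Phi'(G)$ are Lipschitz. Their derivatives are understood almost everywhere, and the integrations by parts below are justified by mollifying them.

\medskip
\emph{Step 1: integration by parts in time.}
Let $\Theta$ be a $2$-form on space-time whose restriction to $\{t=T\}$ vanishes. By Stokes' formula, $\frac d{dt}\int_\TT\Theta=\int d\Theta(\partial_t,\partial_1,Y)$. Multiplying by $t$ and integrating, we obtain
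\begin{equation}\label{stokes}
\Big|\int_0^T\!\!\int_\TT\Theta\,dt\Big|\le\iint\sqrt{t\nu}\ |d\Theta(e_0,e_1,e_2)| .
\end{equation}

\medskip
\emph{Step 2: $K'\le C(K+E)$.}
By (\ref{rules})--(\ref{evol}),
$$\mu\dot s=\partial_1^2s+\partial_1s\,\partial_1m+Y\Big(\frac\mu\lambda Ys\Big).$$
Hence, for every test function $\psi$,
$$\int\psi\mu\dot s=-\int\mu\,h^{-1}(\nabla\psi,\nabla s)+\int\psi\,\partial_1s\,\partial_1b .$$
Taking $\psi=t\rho\dot s$ gives
$$K'=-\iint t\rho\mu\,h^{-1}(\nabla\dot s,\nabla s)-\iint t\dot s\mu\,h^{-1}(\nabla\rho,\nabla s)+\iint t\rho\dot s\,\partial_1s\,\partial_1b .$$
By (\ref{bounds}), $|2\mu h^{-1}(\nabla\dot s,\nabla s)-\dot\gamma|\le C\gamma/t$. After an integration by parts in time, the first term is thus at most
$$CK+\tfrac12\iint(\rho+t\dot\rho)\gamma\le CK+C\sqrt{KE},$$
where we used $t\gamma\le C\lambda$. For the same reason the second term is at most $C\sqrt{K'E}$. The third is at most $C\sqrt{K'K}$, since $|\partial_1b|\le C\sqrt{\mu/t}$. The claim follows.

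\medskip
\emph{Step 3: the first square.}
By (\ref{evol}) and (\ref{rules}),
$$\int\rho\dot\lambda=\int\rho\,(\partial_1s\,Yb+Ys\,\partial_1b)-\int Y\rho\,Yb .$$
Using (\ref{codazzi}) and $\omega(\partial_1)=Y\beta$, we find the two identities
\begin{align*}
\partial_1s\,Yb+Ys\,\partial_1b&=2\gamma+\big(d(m-l)\wedge ds\big)(\partial_1,Y),\\
-Y\rho\,Yb&=\big(dl\wedge(\Phi'(\beta)\cdot\omega)\big)(\partial_1,Y)-Y\rho\,\partial_1s-\partial_1l\ \Phi'(\beta)\cdot\omega(Y).
\end{align*}
Moreover $\int\lambda\dot\rho=-\int\dot V\cdot\partial_1(\lambda\Phi'(\beta))$. Consequently
\begin{equation}\label{first}
\frac d{dt}\int\lambda\rho=2\int\rho\gamma+\int_\TT\Theta_1-\int r,
\end{equation}
where
\begin{align*}
\Theta_1&=\rho\,d(m-l)\wedge ds+dl\wedge(\Phi'(\beta)\cdot\omega),\\
r&=Y\rho\,\partial_1s+\partial_1l\ \Phi'(\beta)\cdot\omega(Y)+\dot V\cdot\partial_1(\lambda\Phi'(\beta)).
\end{align*}
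By (\ref{smooth}) and (\ref{gamma}),
$$|r|\le2\sqrt{\rho\gamma}\,\big(\sqrt\lambda\|d\beta\|+\sqrt\mu\|\omega\|+\sqrt\nu\|\dot V\|\big)+2p\sqrt{\nu\lambda}\,\|\dot V\|\,\|d\beta\| .$$
Since $d\omega=-ds\wedge d\beta$, we have
$$d\Theta_1=d\rho\wedge d(m-l)\wedge ds+dl\wedge ds\wedge d\rho-\sum_kdl\wedge d(\Phi'(\beta))_k\wedge\omega_k .$$
Hence (\ref{frame}) and $\nu=\lambda\mu$ give
$$\sqrt{t\nu}\,|d\Theta_1|\le C\sqrt\lambda\|d\beta\|\,\big(\sqrt{\mu\rho}\,|ds|+p\sqrt\mu\|\omega\|\big).$$
We integrate (\ref{first}) over $[0,T]$ and apply (\ref{stokes}). As $\rho=0$ at time $T$,
$$\int\lambda\rho\,\Big|_{t=0}+2K\le CpE+C\sqrt{E(K+K')}.$$
Together with Step 2 and $dG=\omega-\beta\,ds$, this proves
\begin{equation}\label{firstbound}
\int\lambda\Phi(\beta)\Big|_{t=0}+K+K'+\iint\mu\|dG\|^2\le CpE .
\end{equation}

\medskip
\emph{Step 4: the second square.}
Put $P=\Phi'(G)$. Since $\dot G=Y\dot V-\dot s\beta$, equations (\ref{evol}) give
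$$\frac d{dt}\int\mu\Phi(G)=\int\Phi(G)\,\partial_1^2b-\int(P\cdot\beta)\,Y\partial_1b+\int\mu P\cdot Y\dot V .$$
By (\ref{rules}) the first two integrals add up to
$$\int\partial_1b\,\Big(P\cdot(Y\beta-\partial_1G-\beta\,\partial_1s)+\beta\cdot YP\Big)=\int\partial_1b\ \beta\cdot YP .$$
The field $\mu Y$ is divergence free by (\ref{codazzi}), so the third integral equals $-\int\mu\dot V\cdot YP$. Setting $\Theta_2=dm\wedge(\beta\cdot dP)$, we arrive at
$$\frac d{dt}\int\mu\Phi(G)=\int_\TT\Theta_2+\int\big(Ym\ \beta\cdot\partial_1P+\partial_1l\ \beta\cdot YP-\mu\dot V\cdot YP\big).$$
By (\ref{smooth}) and (\ref{gamma}), the last integrand is bounded in absolute value by
$$Cp\sqrt\mu\|dG\|\,\big(\sqrt{\rho\gamma}+\sqrt\nu\|\dot V\|\big).$$
Also $d\Theta_2=-\sum_kdm\wedge d\beta_k\wedge dP_k$, so that
$$\sqrt{t\nu}\,|d\Theta_2|\le Cp\,\sqrt\lambda\|d\beta\|\,\sqrt\mu\|dG\|.$$
Integrating in time and using (\ref{stokes}) and (\ref{firstbound}), we obtain $\int\mu\Phi(G)|_{t=0}\le Cp^2E$. This concludes the proof, because (\ref{squares}) implies $\max_kg(\nabla V_k,\nabla V_k)\le\lambda\Phi(\beta)+\mu\Phi(G)$.
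\end{proof}

The middle term of $E$ will be handled by interpolation.

\begin{lemma}\label{interp}
At each time $t>0$, every smooth $\xi:\TT\to\R^N$ satisfies
$$t\sum_{j=1}^2\int\nu\|e_j\xi\|^2\le Cp^2\int\nu\|\xi\|^2+Ct^2[\xi]_2^2 .$$
\end{lemma}

\begin{proof}
Let $J=\sum_j\int\nu\|e_j\xi\|^2$. By (\ref{frame}) we have $|\div(\nu e_j)|\le Ct^{-1/2}\nu$ and
$$\|e_j(e_j\xi)-D^2\xi(e_j,e_j)\|\le Ct^{-1/2}(\|e_1\xi\|+\|e_2\xi\|).$$
We integrate by parts in $2J=\sum_j\int\nu\,\Phi'(e_j\xi)\cdot e_j\xi$. Using (\ref{smooth}), (\ref{bochner}) and $\|\cdot\|\le|\cdot|$, we get
$$J\le Cp\Big(\int\nu\|\xi\|^2\Big)^{1/2}\big([\xi]_2+t^{-1/2}J^{1/2}\big).$$
Young's inequality gives the result.
\end{proof}

\subsection{Existence of liftings}

\begin{theorem}\label{lift}
Let $Q:\R^N\to\R^n$ be admissible, with $N\ge2$. Let $\sigma>0$ and $U_0:\TT\to\R^n$ be smooth. For every $\delta>0$ there is a smooth $V_0:\TT\to\R^N$ such that $\osc(QV_0-U_0)\le\delta$ and
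$$\int\sigma\max_k|\nabla(V_0)_k|^2\le C\sqrt N\log^4N\int\sigma|\nabla U_0|^2 .$$
\end{theorem}

\begin{proof}
By Lemma \ref{coord} we may replace $\sigma|\nabla u|^2$ by $g_0(\nabla u,\nabla u)$ on both sides. Let $\mathcal E=\int g_0(\nabla U_0,\nabla U_0)$, which we may assume positive. We choose
$$\Lambda=\Lambda_0\sqrt N,\qquad p=2+\log N,$$
so that $\|z\|\le3|z|_\infty$ on $\R^N$. Let $U$ solve $\dot U=-\Lambda\L U$ with initial value $U_0$, and put
$$y=(\Lambda+M)(1+\Lambda t\L)\L U .$$
Lemma \ref{forward} gives $\iint\nu|y|^2\le C\Lambda\mathcal E$ for every $T$.

For each $\eta>0$ there is a smooth $z$ on $\TT\times[0,T]$ with $Qz=y$ and $|z|_\infty\le4|y|+\eta$. Indeed, an admissible preimage at one point extends to a neighbourhood by a linear right inverse of $Q$, and these local choices can be glued by a partition of unity. Taking $\eta$ small, we have
$$\iint\nu|z|_\infty^2\le C\Lambda\mathcal E .$$

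Set $\xi=(1+\Lambda t\L)^{-1}z$. These resolvents are bounded on each Sobolev space, uniformly for $t\in[0,T]$, so the resolvent identity shows that $\xi$ is smooth up to $t=0$. They preserve positivity and are contractions of $L^2(\nu)$. Hence $|\xi|_\infty\le(1+\Lambda t\L)^{-1}|z|_\infty$. The spectral theorem also gives $\Lambda t[\xi]_2\le[z]_0$. Therefore
\begin{equation}\label{xi}
\iint\nu\|\xi\|^2\le C\Lambda\mathcal E,\qquad\int_0^Tt^2[\xi]_2^2\,dt\le C\frac N\Lambda\,\mathcal E .
\end{equation}

Let $V$ solve $-\dot V+M\L V=\xi$ with $V(\cdot,T)=0$, and put $V_0=V(\cdot,0)$. We have
$$Q\xi=(\Lambda+M)\L U=-\dot U+M\L U .$$
Thus $QV-U$ solves the homogeneous backward equation with final value $-U(\cdot,T)$. By the maximum principle and Lemma \ref{forward}, $\osc(QV_0-U_0)\le\delta$ when $T$ is large.

It remains to estimate the quantity $E$ of Proposition \ref{trace}. We write $\dot V=M\L V-\xi$. For the terms containing $V$ we use $\|\cdot\|\le|\cdot|$ and (\ref{bochner}), and for $e_j\xi$ we use Lemma \ref{interp}. This gives
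$$E\le C\int_0^T\big([V]_2^2+t[V]_3^2+t^2[\xi]_2^2\big)\,dt+Cp^2\iint\nu\|\xi\|^2 .$$
By Lemma \ref{backward} and (\ref{xi}), $E\le C(N/\Lambda+p^2\Lambda)\,\mathcal E\le Cp^2\sqrt N\,\mathcal E$. Proposition \ref{trace} now gives the conclusion.
\end{proof}

\section{The cotype of $\xn$ and the distortion of finite metrics}
Since Theorem \ref{lift} is uniform in $\sigma$, we can allow the cost to vary from point to point. Let $w>0$ be continuous on $\TT$. For a distribution $f$ on $\TT$ put
$$\W_w(f)=\sup\{\langle f,u\rangle\ :\ u\in C^\infty(\TT),\ |\nabla u|\le w\},$$
and let ${\bf X}_w$ be the space where this norm is finite. By the Hahn-Banach theorem, each $f\in{\bf X}_w$ equals $-\div\phi$ for a vector measure $\phi$ with $\int w\,d|\phi|=\W_w(f)$. On balanced measures, $\W_w$ is the transport cost for the geodesic distance $d_w$ with length element $w|dx|$.

\begin{theorem}\label{main}
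For every $w$ and all $f_1,\dots,f_n\in{\bf X}_w$,
\begin{equation}\label{mainineq}
\sum_{i=1}^n\W_w(f_i)\le C\,n^{3/4}\log^2(n+1)\ \EE\,\W_w\Big(\sum_{i=1}^n\eps_if_i\Big).
\end{equation}
Consequently ${\bf X}_w$ has cotype $q$ for every $q>4$, with a constant depending only on $q$.
\end{theorem}

\begin{proof}
Let $a=\EE\,\W_w(\sum_i\eps_if_i)$, which we may assume positive, and let $N=2^{12}n$. By Lemma \ref{signs} and Markov's inequality we can choose $\eps^1,\dots,\eps^N$ so that $Q$ is admissible and the sums $f^k=\sum_i\eps_i^kf_i$ satisfy $\frac1N\sum_k\W_w(f^k)\le2a$. Let $\phi_k$ be an optimal vector measure for $f^k$.

Fix smooth functions $u_i$ with $|\nabla u_i|\le w$ and put $U_0=(u_1,\dots,u_n)$. A tilde will denote convolution with a mollifier. If its radius is small, then $\frac1N\sum_k\int w|\tilde\phi_k|\le3a$. We can therefore find a smooth $\sigma>0$ with
$$\frac1N\sum_k|\tilde\phi_k|\le\sigma w,\qquad\int\sigma w^2\le4a .$$
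In particular $\int\sigma|\nabla U_0|^2\le4na$. For the map $V_0$ of Theorem \ref{lift} we obtain
\begin{align*}
\sum_i\langle\tilde f_i,(QV_0)_i\rangle&=\frac1N\sum_k\int\tilde\phi_k\cdot\nabla(V_0)_k\\
&\le\Big(\int\sigma w^2\Big)^{1/2}\Big(\int\sigma\max_k|\nabla(V_0)_k|^2\Big)^{1/2}\\
&\le Cn^{3/4}\log^2(n+1)\,a .
\end{align*}
The $\tilde f_i$ are smooth with zero mean, so the left hand side tends to $\sum_i\langle\tilde f_i,u_i\rangle$ as $\delta\to0$. We then let the radius of the mollifier tend to zero and take the supremum over the $u_i$. This proves (\ref{mainineq}).

Now arrange the $f_i$ by decreasing norm and apply (\ref{mainineq}) to the first $j$ of them. By convexity, removing terms does not increase the average $a$. Hence $\W_w(f_j)\le Cj^{-1/4}\log^2(j+1)\,a$, and this sequence is $q$-summable for $q>4$.
\end{proof}

By a planar network we mean a finite connected planar graph with positive edge lengths, whose vertices carry the shortest path distance.

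\begin{theorem}\label{appl}
Let $\Omega\subset\R^2$ be compact and convex with nonempty interior.
\begin{enumerate}
\item The spaces $\xn$ and $\xs$, and the transport spaces of $\R^2$ and of all planar networks, satisfy (\ref{intro}). They have cotype $q$ for every $q>4$, with a constant depending only on $q$.
\item For every $\alpha<1/4$ there is $c_\alpha>0$ with the following property. For each $k\ge2$ there is a metric space with $k$ points whose embeddings into the probabilities on $\R^2$, or on any planar network, endowed with $\W^1$, all have distortion at least $c_\alpha(\log k)^\alpha$.
\item Neither $C^1(\Omega)$ nor $Lip(\Omega)$ contains uniformly complemented, uniformly isomorphic copies of the spaces $\ell_1^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) After a dilation, $\Omega$ lies in the interior of a small disc which embeds isometrically into the flat torus. A smooth $1$-Lipschitz function on this disc has a $1$-Lipschitz extension to $\TT$, whose mollifications converge smoothly near $\Omega$. Hence $\xn$ is isometric to a subspace of ${\bf X}_w$ with $w=1$. The case of $\R^2$ follows because compactly supported measures are dense.

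Draw a planar network as a set $\Gamma\subset\TT$ with polygonal edges. Choose a continuous $w_0>0$ whose integral along each edge is the prescribed length, and put $w_j=w_0+j\,{\rm dist}(\cdot,\Gamma)$. Curves of bounded $w_j$-length subconverge, as $j\to\infty$, to curves in $\Gamma$. By lower semicontinuity of length, $d_{w_j}$ converges on the vertices to the network distance. The transport norms converge as well, and (\ref{mainineq}) passes to the limit.

(2) We use the metric cotype theorem of Mendel and Naor \cite{MN}. If a Banach space has cotype $q$, then for every $n$ there is an even $r\le Cn^3$ such that all maps $F$ from $\Z_r^n$ into the space satisfy
$$\sum_{j=1}^n\EE\big\|F(x+\tfrac r2\mathbf e_j)-F(x)\big\|^q\le\kappa^qr^q\,\EE\|F(x+\theta)-F(x)\|^q .$$
Here $x\in\Z_r^n$ and $\theta\in\{-1,0,1\}^n$ are uniform, the $\mathbf e_j$ are the coordinate vectors, $r$ depends only on $n$ and $q$, and $\kappa$ depends only on the cotype constant. Thus $\Z_r^n$ with the $\ell_\infty$ distance requires distortion at least $n^{1/q}/(2\kappa)$. This space has at most $(Cn^3)^n$ points. We conclude by (1), taking $q$ close to $4$ and $n$ of order $\log k/\log\log k$.

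(3) Up to a one dimensional summand, the duals of these spaces are isomorphic to $\xn$ and to $\xs^{**}$. Both have finite cotype, the second by local reflexivity. Hence they do not contain the spaces $\ell_\infty^n$ uniformly.
\end{proof}

\begin{remark}
The exponent $4$ comes from balancing the two bounds in (\ref{xi}). We do not claim that it is optimal, and the argument does not decide whether $\xn$ has cotype $2$. The proof is specific to the plane, already in Lemma \ref{coord} and in (\ref{bochner}), and it makes no assertion for $d\ge3$.
\end{remark}

\end{document}
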